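# Maximum Likelihood for Hidden Markov Random Fields Can Converge to the Wrong Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Künsch, Geman and Kehagias estimate a stationary Gibbs field by maximizing a conditional likelihood over hidden nearest-neighbor fields with a slowly growing number of states. They prove consistency in specific relative entropy and leave open whether the estimates also converge weakly. We show that they need not. We work on $\mathbb Z^2$, with four gray levels, square windows and a constant boundary condition. There is an ergodic Gibbs field with an exponentially decaying potential for which the estimates converge almost surely to the *photographic negative* of the true field, along an infinite set of sieve sizes traversed sufficiently slowly. This holds for every maximizer of the likelihood and every stationary phase of the fitted model. The main tool is an identifiability theorem for planar hidden fields under rank conditions that allow arbitrarily many hidden states.

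## 1 Introduction

Let $X$ be a finite-state nearest-neighbor Gibbs field on $\mathbb Z^d$ and let $Y_t=f(X_t)$. The field $Y$ is called a *hidden Markov random field*. Künsch, Geman and Kehagias [13] showed that such fields are weakly dense among stationary fields, and they built a nonparametric estimator on this fact. One observes a field with law $\mu_o$ in a window $V_n$ and maximizes the likelihood over hidden models with states $0,\dots,N$. If $\mu_o$ is ergodic and Gibbs, and $N=N_n$ grows slowly enough, the specific relative entropy of $\mu_o$ with respect to the fitted field tends to zero.

**Example: Texture Synthesis.** The experiments in [13] fit a model to one image and then sample from it. For large samples to resemble the image, small patterns should have about the same frequencies in both. That is weak convergence. In the second remark after their Theorem 3.1.2, the authors leave open whether it holds.

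**Example: The Ising Model.** At low temperature the plus and minus phases have zero specific relative entropy with respect to each other. So convergence in relative entropy does not imply weak convergence. This does not answer the question, which concerns exact maximizers of the likelihood. Given data from the plus phase, one might expect a flexible model to favor that phase.

We answer the question in the negative (Theorem 3.1.1). Take $d=2$, four gray levels, square windows and a dark boundary condition. We construct a Gibbs field in which at least 99% of the pixels are dark. Along an infinite set of sieve sizes the fitted fields converge to its negative, in which at least 99% of the pixels are light. Slowing the growth of the sieve does not help.

The mechanism is as follows. At an interior maximum of the likelihood, the fitted model reproduces the observed fraction of dark pixels *in the window, with the given boundary condition*. Suppose that the data are slightly lighter than the dark phase of every well-fitting model. The fit must then lighten the window against the pull of the dark boundary, and it can only do so by making the dark phase unstable. In infinite volume only the light phase survives.

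The difficulty is to control all well-fitting models at arbitrarily large $N$, since a visible law can have many hidden representations. In §2 we prove an identifiability theorem for this purpose. In §3 we combine it with Pirogov–Sinai theory and a category argument.

**Related Work.** For fixed parametric families, Comets [4] and Comets and Gidas [5] showed that maximum likelihood recovers the *parameter* despite phase transitions. This does not determine the phase of the fitted model. Misspecified hidden chains are studied in [6] and [14]. Douc et al. [7] give an inconsistency example for a periodic hidden chain with a badly chosen initial law. We know of no earlier answer to the question in [13]. The competition between a boundary condition and a small opposing field is familiar for the Ising model; see Schonmann and Shlosman [16].

Rank arguments for identifying hidden chains go back to Gilbert [11]; see also [1]. The closest relative of our §2 is the theorem of Molnar et al. [15] on tensor networks generating the same state. We borrow their idea of extracting an isomorphism of matrix algebras. They assume that both networks are normal and compare them on a finite lattice. We can assume nothing about the competing model beyond its number of states, and we have only infinite-volume laws to compare. Lemma 3.3.6 is a variant of the decoration transformations of Fisher [8].

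## 2 Identifiability

### 2.1 Notation and Preliminaries

Let $S=\mathbb Z^2$. Let $E$ be a finite set of gray levels, $E'$ a set of $D$ hidden states, and $f:E'\to E$. A nearest-neighbor potential $\Psi=(\Psi_0,\Psi_1,\Psi_2)$ consists of a one-site term, a horizontal pair term and a vertical pair term. We write $\mathcal H(\Psi)$ for the set of laws of $\{f(X_t)\}$, where $X$ ranges over the stationary Gibbs fields for $\Psi$.

Two potentials are *equivalent* if they give the same conditional distributions for $X$ in finite volumes. The potentials equivalent to zero form a linear space. A *relabeling* is a permutation of $E'$ that preserves $f$. Neither equivalence nor relabeling changes $\mathcal H(\Psi)$.

Up to equivalence, $\Psi$ is described by the positive matrices
$$H(a,b)=e^{-\Psi_0(a)-\Psi_1(a,b)},\qquad K(a,b)=e^{-\Psi_2(a,b)}.$$
For $e\in E$, let $P_e$ be the diagonal projection onto $f^{-1}(e)$. When $K$ is invertible, put $Q_e=KP_eK^{-1}$.

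### 2.2 Statement of Result

**Theorem 2.2.1** *Let $\mu\in\mathcal H(\Psi)$, and assume the following.*

1. *$H$ and $K$ are invertible, and the matrices $P_e,Q_e$ $(e\in E)$ generate the algebra of all $D\times D$ matrices.*
2. *There is $w\ge1$ with this property. For each $\ell\ge3$, put $\Lambda=[1,\ell]\times[-w,0]$ and $\Lambda^+=[1,\ell]\times[-w,2]$. Then for some finite $W$ disjoint from $\Lambda^+$, the matrix $\mu(y_\Lambda,y_W)$ has rank at least $D^{2\ell}$.*

*If $\Psi'$ is any nearest-neighbor potential on $E'$ with $\mu\in\mathcal H(\Psi')$, then $\Psi'$ is equivalent to a relabeling of $\Psi$.*

### 2.3 Proof

Observing a site just above $\Lambda$ applies a local operator to the hidden boundary of $\Lambda$. Condition 2 leaves so few unused dimensions that these operators must satisfy the same relations in both models. Primes will refer to $\Psi'$.

Let $\partial$ be the inner boundary of $\Lambda$, so that $|\partial|\le 2\ell+2w$. Define a row vector $v(y_\Lambda)\in(\mathbb R^{E'})^{\otimes\partial}$ as follows. Its entry at $x_\partial$ is the product of the bond weights inside $\Lambda$, summed over hidden configurations that extend $x_\partial$ and have gray levels $y_\Lambda$. The Gibbs property gives column vectors $o(y_W)$ and $o'(y_W)$ with
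$$\mu(y_\Lambda,y_W)=v(y_\Lambda)\,o(y_W)=v'(y_\Lambda)\,o'(y_W).\tag{1}$$
The passage from row 0 to row 1 shows that $o'(y_W)$ is in the range of $K'^{\otimes\ell}$, acting on the top row of $\Lambda$. Hence $D^{2\ell}\le(\operatorname{rank}K')^\ell D^{\ell+2w}$ for all $\ell$, and $K'$ is invertible.

On three adjacent columns, let $\mathsf H$ be the diagonal matrix with entries $H(a,b)H(b,c)$, and put
$$T_e=\mathsf H\,(I\otimes Q_e\otimes I)\,\mathsf H^{-1},\qquad R_e=K^{\otimes3}\,T_e\,(K^{-1})^{\otimes3}.$$
Prescribing the gray level $e$ at one more site inserts $P_e$ in the product of row-to-row transfer matrices. Move this projection back to row 0. The effect on (1) is to insert between $v$ and $o$:

- $P_e$ in column $i$, for the site $(i,0)$;
- $Q_e$ in column $i$, for the site $(i,1)$;
- $R_e$ in columns $i-1,i,i+1$, for the site $(i,2)$ with $1<i<\ell$.

Prescriptions whose operators involve disjoint sets of columns insert the product of those operators.

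Let $\mathcal G$ be the list of operators on three columns consisting of the $R_e$, together with the $P_e$ and $Q_e$ in each column. By condition 1 it generates all $D^3\times D^3$ matrices.

**Lemma 2.3.1** *If $p$ is a noncommutative polynomial and $p(\mathcal G')=0$, then $p(\mathcal G)=0$.*

We first deduce the theorem. By the lemma, $\mathcal G'\mapsto\mathcal G$ extends to a homomorphism of the generated algebras. In each column it maps a subalgebra of the $D\times D$ matrices onto the whole algebra. It is therefore an automorphism there, and the same one in each column. Automorphisms of a full matrix algebra are inner, so there is $g$ with
$$gP_eg^{-1}=P_e,\qquad gQ'_eg^{-1}=Q_e,\qquad g^{\otimes3}R'_e(g^{-1})^{\otimes3}=R_e.$$
Put $\tilde g=K^{-1}gK'$. Then $\tilde g$ commutes with every $P_e$, and
$$\tilde g^{\otimes3}\,T'_e\,(\tilde g^{-1})^{\otimes3}=T_e.\tag{2}$$

The operator $T_e$ is block diagonal in the states $a,c$ of the outer columns. Its blocks are $A_{ac}Q_eA_{ac}^{-1}$, where $A_{ac}=\operatorname{diag}_b\big(H(a,b)H(b,c)\big)$. Suppose that the blocks at $(a,c)$ and $(\tilde a,c)$ agree for all $e$. Then $A_{\tilde ac}^{-1}A_{ac}$ commutes with every $P_e$ and $Q_e$, so it is scalar. Since $H$ is invertible, $a=\tilde a$.

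It follows that $B\otimes I\otimes I$ commutes with all the $T_e$ only if $B$ is diagonal. On the other hand, for diagonal $B$ it commutes with all the $T'_e$. By (2), conjugation by $\tilde g$ preserves diagonal matrices. Thus $\tilde g$ is a diagonal matrix times a permutation matrix. After relabeling $\Psi'$ we may assume that $\tilde g$ is diagonal.

Now (2) shows that $A_{ac}^{-1}\tilde gA'_{ac}g^{-1}$ commutes with every $P_e$ and $Q_e$, so it is a scalar $\lambda(a,c)$. Hence $g$ is diagonal. With $r(a,b)=H'(a,b)/H(a,b)$ we get
$$r(a,b)\,r(b,c)=\lambda(a,c)\,g_b/\tilde g_b .$$
Fixing $c$ shows that $r(a,b)=\alpha_a\beta_b$. Substituting back shows that $\alpha_b\beta_b\tilde g_b/g_b$ does not depend on $b$. Also $K'(a,b)=K(a,b)\,\tilde g_b/g_a$. So in passing from $(H,K)$ to $(H',K')$, a site in state $b$ collects from its four bonds the constant factor $\alpha_b\beta_b\tilde g_b/g_b$. The two potentials are equivalent.

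**Proof of Lemma 2.3.1.** The matrices $p(\mathcal G)$ with $p(\mathcal G')=0$ form an ideal of a full matrix algebra. If the lemma fails, there is therefore a polynomial $p$ with
$$p(\mathcal G)=I,\qquad p(\mathcal G')=0.$$

Take $\ell=3L$ and divide the columns into $L$ triples. Let $\Gamma_0$ be the span of the pairs $(v(y_\Lambda),v'(y_\Lambda))$. Let $\Gamma_k$ be the span of the pairs $(vG,v'G')$, where $(v,v')\in\Gamma_{k-1}$ and $G\in\mathcal G$ acts on the $k$th triple. Since $\sum_eP_e=I$, these spaces increase with $k$. Since both models have visible law $\mu$,
$$v\,o(y_W)=v'o'(y_W)\qquad\text{for all }(v,v')\in\Gamma_L\text{ and all }y_W.\tag{3}$$
All the spaces have dimension at most $2D^{2\ell+2w}$. So for some $k$,
$$\delta:=\dim\Gamma_k-\dim\Gamma_{k-1}\le 2D^{2\ell+2w}/L.$$

Each generator on the $k$th triple maps a subspace of $\Gamma_{k-1}$ of codimension at most $\delta$ back into $\Gamma_{k-1}$. By induction, a monomial of degree $j$ does so on a subspace of codimension at most $j\delta$. Hence $p$ does so on a subspace of codimension at most $C_p\delta$, where $C_p$ depends only on $p$.

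For $(v,v')$ in this last subspace we have $(v,0)\in\Gamma_{k-1}$, and so $v\,o(y_W)=0$ for all $y_W$, by (3). The map $(v,v')\mapsto(v\,o(y_W))_{y_W}$ therefore has rank at most $C_p\delta$ on $\Gamma_{k-1}$. By condition 2 it has rank at least $D^{2\ell}$ already on $\Gamma_0$. Thus $L\le2C_pD^{2w}$, which is false for large $L$. q.e.d.

## 3 Estimation

### 3.1 Inconsistency

We use the estimator of [13] with $E=\{0,1,2,3\}$, hidden states $\{0,\dots,N\}$, $N\ge3$, and $f(x)=x\bmod4$. Let $\mathcal P_N$ be the set of nearest-neighbor potentials with all values in $[-N,N]$, and let $V_n=[-n,n]^2$. The likelihood of $\Psi$ is the probability of the observed gray levels in $V_n$, given that the hidden state is 0 outside $V_n$. Its set of maximizers in $\mathcal P_N$ is $ML_{N,n}$.

Fix a metric for the weak topology, and put
$$\operatorname{err}_{N,n}(\mu)=\sup_{\Psi\in ML_{N,n}}\ \sup_{\nu\in\mathcal H(\Psi)}\operatorname{dist}(\nu,\mu).$$
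The *negative* $\bar\mu$ of $\mu$ is its image under $y_t\mapsto3-y_t$.

**Theorem 3.1.1** *There are a stationary ergodic Gibbs measure $\mu_o$ on $E^{\mathbb Z^2}$, an infinite set $\mathcal N$ of integers, and a sequence $N_n^*\uparrow\infty$ with the following properties.*

1. *The potential of $\mu_o$ satisfies $\sum_{X\ni0}e^{\operatorname{diam}X}\|\Phi_X\|_\infty<\infty$, and $\mu_o(y_0\in\{0,1\})\ge0.99$.*
2. *Almost surely $(\mu_o)$, for every sequence $N_n\to\infty$ with $N_n\le N^*_n$,*
$$\operatorname{err}_{N_n,n}(\bar\mu_o)\to0\qquad\text{along }\{n:N_n\in\mathcal N\}.$$

**Remarks.**

1. If a sufficiently slow sequence eventually stays in $\mathcal N$, the estimates converge to $\bar\mu_o\ne\mu_o$. If it increases by unit steps, they do so along a subsequence. No upper bound on the growth of $N_n$, even one depending on $\mu_o$, guarantees weak consistency.

2. The consistency theorem of [13] applies to $\mu_o$, so for slow $N_n$ the same estimates are consistent in relative entropy.

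3. The proof gives the conclusion for a residual set in the family of perturbed Ising models defined below. It uses $d=2$ and the coexistence of two phases. We make no claim about $d\ge3$, about binary fields, or about potentials with a unique Gibbs measure.

### 3.2 A Family of Gibbs Fields

Write gray levels as pairs $(\sigma,\tau)$:
$$0=(+,0),\qquad1=(+,1),\qquad2=(-,1),\qquad3=(-,0).$$
Taking the negative flips $\sigma$. A hidden state is now $s=(\sigma,a)$, where $a\in\{0,1\}^{\mathbb N}$ carries the fair coin measure. Its gray level is $(\sigma,a_1)$.

Fix a sufficiently small absolute constant $\eta>0$. A *kernel* $\kappa=(H,K)$ is a pair of continuous bond weights, horizontal and vertical, each of the form
$$1_{\{\sigma=\sigma'\}}+\rho(s,s'),\qquad\|\rho-\eta\|_\infty<\eta^2.\tag{4}$$
The choice $\rho\equiv\eta$ makes $\sigma$ a low-temperature Ising model. We give kernels the supremum norm. Let $\mathcal K$ be the set of *symmetric* kernels, those unchanged when both signs are flipped. It is an open ball in an affine Banach space.

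A kernel has *level $m$* if it involves only the signs and the first $m$ bits. We then regard it as a model with $D=2^{m+1}$ states, numbered so that the gray level is the state modulo 4. For large $m$ its potential $\Psi_\kappa=(0,-\log H,-\log K)$ is interior to $\mathcal P_{D-1}$. Kernels of finite level are dense in $\mathcal K$.

A *finite-volume law of sign $q$* on a square $V$ is defined by the product of the weights of the bonds meeting $V$, with $\sigma=q$ off $V$. The bits off $V$ may be frozen or averaged.

From now on, distance and connectedness for sets of sites refer to the $\ell^\infty$ metric. Consider polymers with finite connected supports, finitely many for each support. Two polymers are compatible if their supports are at distance at least 2. Weights are *$\epsilon$-small* if, for each $X$, the absolute weights of the polymers with support $X$ sum to at most $\epsilon^{|X|}$. We use the cluster expansion in the following form.

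**Theorem (Kotecký and Preiss [12])** *There is $\epsilon_0>0$ such that, for complex $\epsilon_0$-small weights, the partition function of any finite set of polymers is $\exp\sum_{\mathcal C}\phi(\mathcal C)$. The sum is over its subsets with connected total support, called clusters. Each $\phi(\mathcal C)$ is an analytic function of the weights in $\mathcal C$, and for every site $t$,*
$$\sum_{\mathcal C:\ t\in\operatorname{supp}\mathcal C}|\phi(\mathcal C)|\,e^{2|\operatorname{supp}\mathcal C|}\le1.\tag{5}$$

**Proposition 3.2.1** *Each kernel has a shift-invariant potential $U^\kappa$ on gray levels, bounded and analytic in $\kappa$ for the norm $\sum_{X\ni0}e^{\operatorname{diam}X}\|U_X\|_\infty$. Infinite-volume limits of its visible finite-volume laws are Gibbs for $U^\kappa$. At finite level, so is every member of $\mathcal H(\kappa)$.*

**Proof of Proposition 3.2.1.** Write (4) as $(1_{\{\sigma=\sigma'\}}+\eta)(1+\psi)$, where $|\psi|<\eta$. Fix the gray levels, expand the product of the factors $1+\psi$, and average over the remaining bits. The result is a polymer partition function with $4\sqrt\eta$-small weights, also for complex $\rho$. Let $U^\kappa_X=-\sum_{\operatorname{supp}\mathcal C=X}\phi(\mathcal C)$, and add the pair terms $-\log(1_{\{\sigma=\sigma'\}}+\eta)$. The bound and analyticity follow from (5). An arbitrary hidden boundary condition changes only terms that reach the boundary, and by (5) their influence on a fixed finite set vanishes as the volume grows. q.e.d.

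**Contours.** Expand each weight (4) into its two summands. Call the bond *rigid* if the first is chosen and *loose* otherwise. A *contour* $\gamma$ is a connected component of the set of endpoints of loose bonds, together with its loose bonds and its gray levels.

Signs change only across loose bonds, and the loose bonds of a plaquette lie in one contour. So each contour determines a *sign pattern*, the configuration of signs in which it is the only contour. The *sign* of the contour is the value of this pattern at infinity. Its *holes* are the bounded nearest-neighbor components of the complement of its support. Its *hull* is the union of the support and the holes.

Let $\zeta(\gamma)$ be the integral of $\prod\rho$, taken over the loose bonds of $\gamma$, with respect to the bits consistent with its gray levels. A consistent family of contours has weight $\prod\zeta(\gamma)$. Off the contours, the $\tau_t$ are independent fair bits. A contour with support $X$ has at least $|X|/2$ loose bonds, so the weights are $8\sqrt{2\eta}$-small. The same bound holds for contours containing frozen boundary sites.

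For a hole $A$, let $Z_q(A)$ be the total weight of the contour families with exterior sign $q$ that lie at distance at least 2 from $A^c$. For a contour of sign $q$, put
$$\hat\zeta(\gamma)=\zeta(\gamma)\prod_{\text{holes }A\text{ of sign }-q}\frac{Z_{-q}(A)}{Z_q(A)}.$$
Under a finite-volume law of sign $q$, the external contours have the same distribution as the external polymers in the gas of contours of sign $q$ with weights $\hat\zeta$. This is the usual resummation over interiors [9, Chapter 7].

**Theorem (Zahradník [17], Borgs and Imbrie [3])** *There are absolute constants $c_0$ and $\epsilon_1>0$ such that, if the shift-invariant weights $\zeta$ are $\epsilon_1$-small, then for at least one sign $q$,*
$$\hat\zeta(\gamma)\le e^{c_0|\operatorname{supp}\gamma|}\,\zeta(\gamma)\qquad\text{for all contours of sign }q.$$

We call such a sign *stable*. Stability is a closed condition on $\kappa$. For symmetric kernels $\hat\zeta=\zeta$, so both signs are stable.

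**Proposition 3.2.2** *For each kernel $\kappa$ and stable sign $q$ there is a stationary ergodic law $\mu^q_\kappa$ on $E^S$ with the following properties.*

1. *If $\kappa_j\to\kappa$, the sign $q$ is stable for each $\kappa_j$, and the squares $B_j$ exhaust $S$, then the visible laws of sign $q$ for $\kappa_j$ on $B_j$ converge to $\mu_\kappa^q$. In particular, $\mu^q_\kappa$ is continuous in $\kappa$ where $q$ is stable.*
2. *$\mu^q_\kappa(\sigma_0=q)\ge0.99$. At finite level, $\mu^q_\kappa\in\mathcal H(\kappa)$.*
3. *On $\mathcal K$, the law $\mu^-_\kappa$ is the negative of $\mu^+_\kappa$. Cylinder probabilities are real analytic on each level of $\mathcal K$.*

**Proof of Proposition 3.2.2.** Let $A$ be an event depending on the gray levels in a square $B$. Decompose according to the family $\Gamma$ of external contours whose hulls meet $B$:
$$\Pr(A)=\sum_\Gamma\Pr(A\mid\Gamma)\prod_{\gamma\in\Gamma}\hat\zeta(\gamma)\ \exp\Big\{-\sum_{\mathcal C}\phi(\mathcal C)\Big\}.\tag{6}$$
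The last sum is over clusters containing a polymer excluded by $\Gamma$. Such a polymer is either incompatible with $\Gamma$, or has hull meeting $B$ without lying in a hole of $\Gamma$.

Retain in (6) only the families within distance $r/2$ of $B$ and the clusters within distance $r$. The probability that a given polymer is present is at most its weight. Together with (5), this shows that the error in total variation is at most
$$C|B|e^{-cr}.\tag{7}$$
For large volumes, the retained expression is a fixed continuous function of finitely many weights. This proves convergence, stationarity and part 1. The same truncation for two distant squares factorizes, which gives mixing.

If $\sigma_0\ne q$, the origin lies in the hull of an external contour. For small $\eta$ this has probability below $0.01$. At finite level, limit points of spatial averages of the hidden finite-volume laws are stationary Gibbs measures, and their visible law is $\mu_\kappa^q$. This proves part 2.

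For symmetric $\kappa$, flipping all signs exchanges the two laws. Record each contour by its version of sign $+$. The recorded contours form exactly the polymer gas with weights $\zeta$, and $\sigma$ is the product of their sign patterns. So (6) and (7) also hold with $\Gamma$ the family of *all* recorded contours whose hulls meet $B$, every other polymer with hull meeting $B$ being excluded. This version applies to any nonnegative weights that are small enough, and $\Pr(A\mid\Gamma)$ is then independent of the weights. The exponent is bounded in modulus by $9|\operatorname{supp}\Gamma|+2|B|$. Hence the series converges uniformly for complex $\rho$, which proves part 3. q.e.d.

### 3.3 Proof

We start from an identifiable symmetric kernel $\kappa$ of finite level and perturb it using additional bits. The perturbation is chosen so that $\kappa$ remains the best model of its own size, while the mean of $\sigma$ decreases. The likelihood equation then rules out stability of $+$.

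We state five lemmas, derive the theorem, and then prove them. Write $h(\mu,\nu)$ for specific relative entropy and $\operatorname{ent}(\mu)$ for specific entropy. For a summable potential $U$ with pressure $P(U)$, put $F_U=\sum_{X\ni0}U_X/|X|$. The variational principle [10, Theorems 15.30 and 15.39] says that if $\mu$ and $\nu$ are stationary and $\nu$ is Gibbs for $U$, then
$$h(\mu,\nu)=P(U)+\mu(F_U)-\operatorname{ent}(\mu),\tag{8}$$
and that this vanishes exactly when $\mu$ is Gibbs for $U$.

**Lemma 3.3.1** *Fix $N$. There is a jointly continuous function $\mathcal E(\mu,\Psi)$ of stationary $\mu$ and $\Psi\in\mathcal P_N$, affine in $\mu$, such that*
$$h(\mu,\Psi):=\mathcal E(\mu,\Psi)-\operatorname{ent}(\mu)$$
*equals $h(\mu,\nu)$ for all $\nu\in\mathcal H(\Psi)$. It vanishes if and only if $\mu\in\mathcal H(\Psi)$. If the data have ergodic law $\mu$, then almost surely $ML_{N,n}$ is eventually contained in any given neighborhood of the minimizers of $\mathcal E(\mu,\cdot)$.*

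Call $\kappa\in\mathcal K$ *identifiable at level $m$* if it has level $m$, and every potential $\Psi$ on its $2^{m+1}$ states with $\mu^+_\kappa\in\mathcal H(\Psi)$ is equivalent to a relabeling of $\Psi_\kappa$.

**Lemma 3.3.2** *For $m\ge2$, Lebesgue almost every symmetric kernel of level $m$ is identifiable at level $m$.*

Given such a $\kappa$, let $u$ range over a linear complement of the potentials equivalent to zero. For small $u$, the matrices of $\Psi_\kappa+u$ form a kernel $\kappa_u$, in general not symmetric.

**Lemma 3.3.3** *If $\kappa$ is identifiable, there are $c>0$ and an integer $p$ such that $h(\mu^+_\kappa,\kappa_u)\ge c|u|^p$ for small $u$.*

Call a function on $E^S$ *Hölder* if changing the configuration beyond distance $r$ from the origin changes its value by at most $Ce^{-cr}$.

**Lemma 3.3.4** *Let $\kappa\in\mathcal K$ have finite level, and let $F=(F_1,\dots,F_k)$ be Hölder. For small $\delta>0$ there are $\kappa^\delta\in\mathcal K$, tending to $\kappa$ as $\delta\to0$, with*
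$$\mu^+_{\kappa^\delta}(F)=(1-\delta)\,\mu^+_\kappa(F)+\delta\,\mu^-_\kappa(F).$$

**Lemma 3.3.5** *If $\kappa$ is a kernel of finite level for which $+$ is not stable, then $\mathcal H(\kappa)=\{\mu^-_\kappa\}$.*

**Proof of Theorem 3.1.1.** Let $\kappa$ be identifiable at a large level $m$, let $N=2^{m+1}-1$, and let $\epsilon>0$. We claim that there is a nonempty open set $O\subset\mathcal K$, within distance $\epsilon$ of $\kappa$, such that for each $\kappa'\in O$,
$$\operatorname{err}_{N,n}(\mu^-_\kappa)\le\epsilon\quad\text{for all large }n,\qquad\text{a.s. }(\mu^+_{\kappa'}).\tag{9}$$

*Step 1: the best model stays in place.* Let $\mathcal Z\subset\mathcal P_N$ consist of the potentials equivalent to a relabeling of $\Psi_\kappa$. Let $\mathcal Z_r$ consist of those equivalent to a relabeling of some $\Psi_\kappa+u$ with $|u|<r$. This is a relatively open neighborhood of $\mathcal Z$. Put
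$$\Delta(\mu,\Psi)=\mathcal E(\mu,\Psi)-\mathcal E(\mu,\Psi_\kappa).$$
Since $\mu_\kappa^\pm\in\mathcal H(\kappa)$, we have $\Delta(\mu^\pm_\kappa,\Psi)=h(\mu_\kappa^\pm,\Psi)\ge0$.

By Proposition 3.2.1, the function $F^u=F_{U^{\kappa_u}}$ has a Taylor expansion
$$F^u=\sum_{|\alpha|\le p}u^\alpha F_\alpha+O(|u|^{p+1})$$
in the supremum norm, with Hölder coefficients. Apply Lemma 3.3.4 to these coefficients and to $\sigma_0$. Write
$$\mu'=\mu^+_{\kappa^\delta},\qquad\mu_\delta=(1-\delta)\mu^+_\kappa+\delta\mu^-_\kappa,\qquad\delta\le\tfrac12.$$
By (8) and Lemma 3.3.3,
$$\Delta(\mu',\kappa_u)=\Delta(\mu_\delta,\kappa_u)+(\mu'-\mu_\delta)(F^u-F^0)\ge\tfrac c2|u|^p-C|u|^{p+1}.$$
This is positive for $0<|u|<r$, with $r$ independent of $\delta$.

On the compact set $\mathcal P_N\setminus\mathcal Z_r$, the function $h(\mu^+_\kappa,\cdot)$ has a positive lower bound, by identifiability and Lemma 3.3.1. As $\delta\to0$, $\Delta(\mu',\cdot)$ converges to this function uniformly. Fix $\delta$ so small that $\|\kappa^\delta-\kappa\|<\epsilon$ and all minimizers of $\mathcal E(\mu',\cdot)$ lie in $\mathcal Z$. With $m^*=\mu^+_\kappa(\sigma_0)\ge0.98$, we also have
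$$\mu'(\sigma_0)=(1-2\delta)m^*<m^*-\delta.$$

*Step 2: the open set.* By Proposition 3.2.2 there are $r'>0$ and $n_0$ such that the following hold for $|u|<r'$.

- The potential $\Psi_\kappa+u$ is interior to $\mathcal P_N$.
- If $+$ is stable for $\kappa_u$ and $n\ge n_0$, then under every law of sign $+$ on $V_n$, the expected average of $\sigma$ exceeds $m^*-\delta/2$.
- If $-$ is stable for $\kappa_u$, then $\operatorname{dist}(\mu^-_{\kappa_u},\mu^-_\kappa)\le\epsilon$.

Let $O$ be the set of $\kappa'\in\mathcal K$ such that $\|\kappa'-\kappa\|<\epsilon$, $\mu^+_{\kappa'}(\sigma_0)<m^*-\delta$, and all minimizers of $\mathcal E(\mu^+_{\kappa'},\cdot)$ lie in $\mathcal Z_{r'}$. It contains $\kappa^\delta$, and it is open by continuity and compactness.

*Step 3: the likelihood equation.* Let the data have law $\mu^+_{\kappa'}$ with $\kappa'\in O$. Almost surely, for large $n$, we have $ML_{N,n}\subset\mathcal Z_{r'}$ and the observed average of $\sigma$ is below $m^*-\delta$.

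Take any $\hat\Psi\in ML_{N,n}$. It is equivalent to a relabeling $\Psi$ of some $\Psi_\kappa+u$ with $|u|<r'$. Equivalent potentials have the same likelihood, so $\Psi$ is an interior maximizer. Add a multiple of $\sigma$ to its one-site term and differentiate. Since $\sigma$ is observed, we obtain
$$\mathbb E_\Psi\Big[\sum_{t\in V_n}\sigma_t\ \Big|\ X=0\text{ off }V_n\Big]=\sum_{t\in V_n}\sigma(y_t).$$
Undoing the relabeling replaces the boundary state by another state of gray level 0. The left side is therefore computed under a law of sign $+$ for $\kappa_u$. By Step 2, the sign $+$ is not stable for $\kappa_u$. Lemma 3.3.5 gives $\mathcal H(\hat\Psi)=\{\mu^-_{\kappa_u}\}$, and (9) follows.

*Step 4: infinitely many sieve sizes.* Consider the $\kappa'\in\mathcal K$ for which some $N\ge j$ satisfies $\operatorname{err}_{N,n}(\mu^-_{\kappa'})\le1/j$ for all large $n$, almost surely $(\mu^+_{\kappa'})$. By (9), Lemma 3.3.2 and continuity of $\mu^-_\kappa$, this set contains a dense open set. By Baire's theorem, a residual set of kernels has the property for every $j$.

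Take such a $\kappa'$ and put $\mu_o=\mu^+_{\kappa'}$. Part 1 of the theorem follows from Propositions 3.2.1 and 3.2.2. Choose strictly increasing $N^{(j)}$ and $n_j$ with
$$\mu_o\Big(\sup_{n\ge n_j}\operatorname{err}_{N^{(j)},n}(\bar\mu_o)>1/j\Big)\le2^{-j}.$$
Put $\mathcal N=\{N^{(j)}:j\ge1\}$ and $N^*_n=N^{(j)}$ for $n_j\le n<n_{j+1}$, with $N_n^*=N^{(1)}$ before $n_1$. Part 2 follows from the Borel–Cantelli lemma. q.e.d.

**Proof of Lemma 3.3.1.** Let $q_k(\Psi,y)$ be the probability of a gray pattern on a $k\times k$ square with free boundary. Removing a bond changes the logarithm of any constrained or unconstrained partition sum by at most $N$. Cut $V_n$ into $k\times k$ squares and average over the position of the grid. Then $-|V_n|^{-1}\log\Pr(y_{V_n})$ differs from the spatial average of $-k^{-2}\log q_k$ by at most $C_N(1/k+k/n)$. This holds for free boundary, for every frozen boundary, and hence for every $\nu\in\mathcal H(\Psi)$.

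Thus $\mathcal E(\mu,\Psi)=-\lim_kk^{-2}\mu(\log q_k)$ exists uniformly and has the stated relation to $h$. By the ergodic theorem, the normalized negative log-likelihood converges to it uniformly in $\Psi$. This gives the assertion about $ML_{N,n}$.

Clearly $h(\mu,\Psi)=0$ if $\mu\in\mathcal H(\Psi)$. Conversely, suppose that $h(\mu,\Psi)=0$. On a $k\times k$ square, draw gray levels from $\mu$, and then hidden states from their free-boundary conditional law. The result has relative entropy $o(k^2)$ with respect to the free-boundary Gibbs law. Tile the plane with independent copies and shift at random. The specific entropy minus the specific energy of this stationary field tends to the pressure of $\Psi$. By upper semicontinuity of entropy and the variational principle, any limit point is Gibbs for $\Psi$. Its visible law is $\mu$. q.e.d.

**Proof of Lemma 3.3.2.** We verify the conditions of Theorem 2.2.1.

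*Condition 1.* It is expressed by the nonvanishing of minors, so it suffices to satisfy it for one pair of real flip-invariant matrices. Take $H=I$. Separate vectors into their even and odd parts under the flip. Then $K=\operatorname{diag}(K_+,K_-)$ with arbitrary blocks. Multiplication by $\sigma$ becomes the swap $\Sigma$ of the two blocks. Multiplication by $\tau$ becomes $\operatorname{diag}(T,T)$, where $T$ is a projection of half rank.

The generated algebra contains these two operators and
$$K\Sigma K^{-1}\Sigma=\operatorname{diag}(J,J^{-1}),\qquad J=K_+K_-^{-1}.$$
Choose $J$ with distinct eigenvalues greater than 1, and with an eigenbasis in which $T$ has no zero entry. The algebra then contains the rank-one spectral projections in the first block. Using $T$ we get all matrix units in that block, and using $\Sigma$ we get the rest.

*Condition 2.* Put $w=2D+1$. Minors of $\mu_\kappa^+(y_\Lambda,y_W)$ are analytic on the connected set of symmetric kernels of level $m$. There are countably many $\ell$, so again one example suffices.

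Take $H=1_{\{\sigma=\sigma'\}}+\eta$. Require $K=1+\eta$ on pairs of states that both have gray level 0, or both have gray level 3. If $\mathbf 1_0$ is the indicator row vector of gray level 0, then
$$P_0KP_0=(1+\eta)\,\mathbf 1_0^{\mathsf T}\mathbf 1_0.\tag{10}$$
Within this affine family of flip-invariant matrices we want three properties:

- $K$ is invertible;
- the row vectors $\mathbf 1_0KP_{e_1}\cdots KP_{e_D}$ span $\mathbb R^D$;
- the column vectors $P_{e_1}K\cdots P_{e_D}K\mathbf 1_0^{\mathsf T}$ span $\mathbb R^D$.

Each holds almost everywhere in the family if it holds somewhere. For the first, let the block joining opposite signs be a large multiple of $I$. For the second, write $K_{ee'}$ for the blocks indexed by gray levels. Take $K_{01}=I$, take $K_{1e}=I$ for $e\ne1$, and let $K_{11}$ be diagonal with distinct positive entries. The words $0\cdots0\,1\cdots1\,e$ then give spanning vectors, by the Vandermonde determinant. The third property follows by transposition. So some $K$ satisfying (4) has all three.

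Let $W=\big([0,\ell+1]\times[-w-D-2,\,D+4]\big)\setminus\Lambda^+$. Restrict to patterns with gray level 0 on the two middle rows of $\Lambda$, on the two side columns of $W$, and on the two top and two bottom rows of $W$. The bonds joining the outer frame of $W$ to the sites it encloses then have weights independent of the hidden states on the frame. Hence the exterior contributes a constant factor.

Horizontal bonds outside rows 1 and 2 only rescale the rows and columns of $\mu(y_\Lambda,y_W)$. By (10), what remains is the tensor product of a lower and an upper matrix. Each pairs a spanning family of row vectors in $(\mathbb R^D)^{\otimes\ell}$ with a spanning family of column vectors. In the lower matrix they are paired through $K^{\otimes\ell}$. In the upper one they are paired through three factors $K^{\otimes\ell}$, separated by positive diagonal matrices. Both pairings are invertible, so the rank is $D^{2\ell}$. q.e.d.

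**Proof of Lemma 3.3.3.** Let $\pi_u(e\mid y)$ be the single-site conditional probabilities of $U^{\kappa_u}$, and put
$$\Theta(u)=\int\sum_e\big(\pi_u(e\mid y)-\pi_0(e\mid y)\big)^2\,d\mu^+_\kappa(y).$$
This function is real analytic near 0. If $\Theta(u)=0$, then $\pi_u=\pi_0$, by continuity and full support. So $\mu^+_\kappa$ is Gibbs for $U^{\kappa_u}$, and $h(\mu^+_\kappa,\kappa_u)=0$ by (8). By Lemma 3.3.1 and identifiability, only finitely many $u$ have this property.

Łojasiewicz's inequality [2] states that a nonnegative real analytic function with an isolated zero at the origin is at least $c|u|^{p'}$ nearby, for some $c>0$ and integer $p'$. It therefore suffices to prove that $h(\mu^+_\kappa,\kappa_u)\ge\Theta(u)^2/16$ for small $u\neq0$.

Take $\nu\in\mathcal H(\kappa_u)$. Apply the chain rule for relative entropy in a large square, revealing the sites of $r\mathbb Z^2$ last. When such a site away from the boundary is revealed, all other sites at distance less than $r$ are known. Its conditional laws under $\mu_\kappa^+$ and $\nu$ are then within $Ce^{-r}$ of $\pi_0$ and $\pi_u$. Pinsker's inequality gives
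$$h(\mu^+_\kappa,\nu)\ge r^{-2}\big(\tfrac12\Theta(u)-C'e^{-r}\big).$$
Now take $r=\lceil\Theta(u)^{-1/2}\rceil$. q.e.d.

For the remaining two lemmas we need to produce a weak interaction of any finite range by a small change of kernel. A *pattern* is a product $G=\prod_bg_b$ over a finite set of bonds forming a connected graph. Here $g_b\in\{0,1\}$ depends on the gray levels at the ends of $b$ and on whether $b$ is loose. Write $G_t$ for the translates of $G$.

**Lemma 3.3.6** *Let $\kappa$ have finite level, and let $G^1,\dots,G^k$ be patterns. For small $\theta\in\mathbb R^k$ there is a kernel $\kappa(\theta)$, tending to $\kappa$ as $\theta\to0$, with the following property. With exterior bits averaged, its visible finite-volume law is obtained from the law for $\kappa$ by reweighting with*
$$\prod_{i,t}(1+\theta_iG^i_t),$$
*where the product is over translates all of whose bonds meet the volume. If $\kappa$ and all the $g_b$ are flip-invariant, so is $\kappa(\theta)$.*

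**Proof of Lemma 3.3.6.** Consider one pattern. Choose a closed walk $t_0,t_1,\dots,t_r=t_0$ whose set of bonds is that of the pattern. Attach each $g_b$ to one step along $b$, and attach 1 to the other steps. Let $g_j$ be the function attached to step $j$.

Use $r$ unused bits at each site as independent signs $\xi_j$, $j\in\mathbb Z/r\mathbb Z$. On the bond from $t+t_j$ to $t+t_{j+1}$, multiply the rigid and the loose summand by
$$1+\epsilon_j\,\xi_j(t+t_j)\,\xi_{j+1}(t+t_{j+1})\,g_j,$$
where $|\epsilon_j|=|\theta|^{1/r}$ and $\prod_j\epsilon_j=\theta$. Doing this for all $t$ and $j$ changes the kernel by $O(|\theta|^{1/r})$.

Different values of $t$ use different signs. On averaging over the signs, a complete loop gives $1+\theta G_t$ and an incomplete one gives 1. For several patterns, use separate bits. q.e.d.

**Proof of Lemma 3.3.5.** For all kernels near $\kappa$, the sign $+$ is not stable, so $-$ is. Let $G$ be the indicator of a gray pattern on a square, and take $\kappa(\theta)$ from Lemma 3.3.6. As in Proposition 3.2.1, $\mu^-_{\kappa(\theta)}$ is Gibbs for $U^\kappa$ with the added terms $-\log(1+\theta)\,G_t$. Any $\nu\in\mathcal H(\kappa)$ is Gibbs for $U^\kappa$. Adding the two variational inequalities gives
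$$\log(1+\theta)\,\big(\mu^-_{\kappa(\theta)}(G)-\nu(G)\big)\ge0.$$
Let $\theta\to0$ from each side. By continuity, $\nu(G)=\mu^-_\kappa(G)$. q.e.d.

**Proof of Lemma 3.3.4.** Both sides of the required identity are integrals under stationary laws. After discarding some of the $F_i$, we may therefore assume that no nontrivial linear combination of them has the same integral under all stationary laws.

We work with the gas of recorded contours from the proof of Proposition 3.2.2. Write $F_{(t)}$ for the translate of $F$ centered at $t$. Given that $\gamma$ is present, the other contours form the gas with the polymers incompatible with $\gamma$ deleted. So (7) and the Hölder property give
$$\big|\mathbb E[F_{(t)}\mid\gamma]-\mathbb E F_{(t)}\big|\le Ce^{-c\operatorname{dist}(t,\operatorname{hull}\gamma)}.\tag{11}$$
The constants are uniform in $\gamma$, in the volume, and under small relative changes of the weights. In infinite volume, put
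$$v(\gamma)=\sum_t\big(\mathbb E[F_{(t)}\mid\gamma]-\mu^+_\kappa(F)\big)\in\mathbb R^k.$$

These vectors span $\mathbb R^k$. To see this, suppose that $\lambda\cdot v(\gamma)=0$ for all $\gamma$. Given $y\in E^S$, let $\gamma$ have as support a square $B$ of side $R$, with all bonds inside $B$ loose. Give it gray level 0 on the outer ring of $B$, and the gray levels of $y$ elsewhere.

By (11), the sites outside $B$ contribute $O(R)$ to $v(\gamma)$. The gray levels in $B$ are the prescribed ones unless another contour surrounds $B$, which has probability $O(e^{-cR})$. Hence, uniformly in $y$,
$$0=\sum_{t\in B}\lambda\cdot\big(F_{(t)}(y)-\mu^+_\kappa(F)\big)+O(R).$$
Integrate against any stationary $\mu$, divide by $R^2$, and let $R\to\infty$. We get $\mu(\lambda\cdot F)=\mu^+_\kappa(\lambda\cdot F)$, so $\lambda=0$.

Choose $\gamma_1,\dots,\gamma_k$ for which the $v(\gamma_i)$ form a basis. The indicator that $\gamma_i$ or its flip is a contour is a pattern with flip-invariant factors. It prescribes $\sigma\sigma',\tau,\tau'$ on the loose bonds of $\gamma_i$, and it requires every other bond with an endpoint within distance 1 of the support to be rigid. Lemma 3.3.6 therefore gives $\kappa(\theta)\in\mathcal K$ such that $\mu^+_{\kappa(\theta)}$ is the visible law of the gas in which the weights of the translates of $\gamma_i$ are multiplied by $1+\theta_i$.

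For this gas in finite volume,
$$\frac{\partial}{\partial\theta_i}\mathbb E_\theta F=\frac1{1+\theta_i}\sum_t\Pr\nolimits_\theta(\gamma_i+t)\,\big(\mathbb E_\theta[F\mid\gamma_i+t]-\mathbb E_\theta F\big),$$
where the sum is over the reweighted translates. By (7) and (11), these derivatives converge uniformly for small $\theta$ as the volume grows. Thus $\theta\mapsto\mu^+_{\kappa(\theta)}(F)$ is continuously differentiable. Its derivative at 0 has the linearly independent columns $\Pr(\gamma_i)\,v(\gamma_i)$. The inverse function theorem gives $\theta(\delta)\to0$ solving the required equation, and we put $\kappa^\delta=\kappa(\theta(\delta))$. q.e.d.

## References

[1] E.S. Allman, C. Matias, and J.A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37:3099–3132, 2009.

[2] E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

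[3] C. Borgs and J.Z. Imbrie. A unified approach to phase diagrams in field theory and statistical mechanics. *Comm. Math. Phys.*, 123:305–328, 1989.

[4] F. Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.*, 20:455–468, 1992.

[5] F. Comets and B. Gidas. Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.*, 2:142–170, 1992.

[6] R. Douc and E. Moulines. Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. *Ann. Statist.*, 40:2697–2732, 2012.

[7] R. Douc, E. Moulines, J. Olsson, and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.*, 39:474–513, 2011.

[8] M.E. Fisher. Transformations of Ising models. *Phys. Rev.*, 113:969–981, 1959.

[9] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems.* Cambridge University Press, 2017.

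[10] H.-O. Georgii. *Gibbs Measures and Phase Transitions.* De Gruyter, 1988.

[11] E.J. Gilbert. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 30:688–697, 1959.

[12] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103:491–498, 1986.

[13] H. Künsch, S. Geman, and A. Kehagias. Hidden Markov random fields. *Ann. Appl. Probab.*, 5:577–602, 1995. Theorem numbers refer to the February 1993 version.

[14] L. Lehéricy. Nonasymptotic control of the MLE for misspecified nonparametric hidden Markov models. arXiv:1807.03997, 2018.

[15] A. Molnar, J. Garre-Rubio, D. Pérez-García, N. Schuch, and J.I. Cirac. Normal projected entangled pair states generating the same state. *New J. Phys.*, 20:113017, 2018.

[16] R.H. Schonmann and S.B. Shlosman. Constrained variational problem with applications to the Ising model. *J. Statist. Phys.*, 83:867–905, 1996.

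[17] M. Zahradník. An alternate version of Pirogov–Sinai theory. *Comm. Math. Phys.*, 93:559–581, 1984.
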